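# A short proof of asymptotic normality for quantile estimators in varying coefficient partially linear measurement errors models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou, Cui and Xu (2018) gave limit laws for a three-stage quantile estimator in a varying coefficient partially linear model with calibrated covariates. We give elementary proofs that use no symmetrization, Vapnik–Chervonenkis theory, U-statistic projection or uniform Bahadur representation. The proofs cover the full original bandwidth ranges. We keep the original regularity conditions, read the supports as intervals, and add explicit continuity and moment assumptions: uniformly integrable conditional second moments of the covariates for the local estimators at interior points, and bounded conditional fourth moments for the root-$n$ estimator. The published statements need two corrections, as we show by examples. The local bias needs an $o_P(h^2)$ term, which can be dropped when $nh^5=O(1)$, and the covariance of the root-$n$ estimator must be changed.

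*Key words and phrases.* Ancillary variables, convexity, errors-in-variables, quantile regression, stability.

## 1 Introduction

Semiparametric regression allows some covariate effects to be constant while others change smoothly with an index. A standard example is the partial linear varying coefficient model

$$Y=\beta^\top\xi+\theta^\top W+\alpha_0(U)+\alpha(U)^\top X+\varepsilon, \tag{1.1}$$

where $U$ is scalar, $\beta,\theta$ are unknown vectors and $\alpha_0,\alpha$ are unknown functions. We consider the case in which $\xi=\xi(V)\in\mathbb R^d$ is unobserved. Instead one observes a scalar $V$ and

$$\eta=\xi(V)+e. \tag{1.2}$$

Zhou and Liang (2009) fitted this model by least squares, after calibrating $\xi$ by local smoothing. For observed $\xi$, Kai, Li and Zou (2011) proposed quantile regression in three stages: a local fit of all coefficients, a global refit of the constant ones, and a local refit of the varying ones. Zhang, Zhou, Cui and Xu (2018), hereafter ZZCX, combined the two methods. Their main results, Theorems 1–3, give a limit law for each stage. Their proofs are the only ones we know for this estimator. They control the loss uniformly over possible calibration errors by symmetrization and covering numbers, and they rely on a quoted uniform expansion of $\hat\xi$ and on U-statistic projections.

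The local stages need no such uniform control. The calibration does not use $Y$, so given the covariates and the errors $e_j$, the first stage is a quantile regression with fixed design. One mean bound and one variance bound then verify the hypothesis of the convexity lemma, as in Pollard (1991) and Hjort and Pollard (1993). The third stage minimizes a restriction of the same function and needs no further estimate.

The root-$n$ stage is harder, because it averages $n$ local fits computed from the same responses. In passing from their (A.23) to (A.24), ZZCX treat an average of $o_P\{(nh)^{-1/2}\}$ remainders as $o_P(n^{-1/2})$, which does not follow. A uniform Bahadur remainder of order $\{\log n/(nh)\}^{3/4}$, as in Kong, Linton and Xia (2010), would justify this only when $nh^3/\log^3n\to\infty$. That excludes the recommended choice $h\asymp n^{-1/3}$.

We use stability instead. The second difference of the check loss is a nonnegative tent function. From this we deduce that changing one response moves each local fit by order $\log n/(nh)$, and the lower bandwidth condition of ZZCX says exactly that this is $o(n^{-1/2})$. A single covariance bound, Lemma A.3, then linearizes the estimating equations of both stages.

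Deriving stability from strong convexity is familiar from Bousquet and Elisseeff (2002). Lemma A.3 adapts the double centering argument of Chen, Syrgkanis and Austern (2022). Their Cauchy–Schwarz step would lose a square root for indicator scores, so we replace it by conditional independence. The Lipschitz extension from a likely set in that lemma is due to McShane (1934), and was used for bounded differences by Combes (2015).

Section 2 states the three theorems and explains the two corrections. The conditions, including our added moment and continuity condition (M), are in the Appendix with the proofs. We do not treat the composite quantile variants in Section 3 of ZZCX.

## 2 Semiparametric quantile regression

Fix $\kappa\in(0,1)$ and let $\rho(t)=t(\kappa-I\{t<0\})$. Write $A^{\otimes2}=AA^\top$, $O=(V,W,X,U)$ and

$$S=\binom{\xi}{W},\quad N=\binom{1}{X},\quad M=\binom{S}{N},\quad \gamma=\binom{\beta}{\theta},\quad a=\binom{\alpha_0}{\alpha}.$$

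The data are $n$ independent copies of $(Y,\eta,O)$. Given $O$, the error $\varepsilon$ has distribution function $F(\cdot|O)$ and density $f(\cdot|O)$, with $F(0|O)=\kappa$. Put $f_0=f(0|O)$. As in ZZCX, $e$ is independent of $(Y,O)$, with mean zero and finite covariance $\Sigma_e$.

### 2.1 Covariate calibration

For a kernel $L$ and bandwidths $h_1,\dots,h_d$, let $\hat\xi_k(v)$ be the intercept $z_0$ obtained by minimizing

$$\sum_{l=1}^n\{\eta_{l,k}-z_0-z_1(V_l-v)\}^2L\{(V_l-v)/h_k\}. \tag{2.1}$$

A hat on a covariate vector means that $\xi_j=\xi(V_j)$ is replaced by $\hat\xi_j=\hat\xi(V_j)$.

### 2.2 Estimation and main results

Minimizers are arbitrary Borel selections. For a kernel $K$ and a bandwidth $h$, let $\breve\gamma(u)$ and $\breve a(u)$ be the first two blocks of a minimizer over $(g,a_0,a_1)$ of

$$\sum_{j=1}^n\rho\big(Y_j-g^\top\hat S_j-\{a_0+a_1(U_j-u)\}^\top N_j\big)K\{(U_j-u)/h\}. \tag{2.2}$$

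All bandwidths have a common order $h_o$, with $h_k/h_o\to c_k$. Let $f_U$ be the density of $U$, and put $\mu_K=\int t^2K$, $\mu_L=\int t^2L$, $\vartheta_K=\int K^2$ and

$$A_1(u)=E[f_0M^{\otimes2}|U=u],\qquad B_1(u)=E[M^{\otimes2}|U=u],$$

$$\Upsilon(u)=E\Big[f_0M\sum_{k=1}^d c_k^2\beta_k\xi_k''(V)\,\Big|\,U=u\Big].$$

**Theorem 1.** *Assume (C1)–(C4), (C5)(i), (C6) and (M)(i), and let $u$ be interior to the support of $U$. Then*

$$\sqrt{nh}\left\{\binom{\breve\gamma(u)-\gamma}{\breve a(u)-a(u)}-\frac{h^2\mu_K}{2}\binom{0}{a''(u)}+\frac{h_o^2\mu_L}{2}A_1^{-1}(u)\Upsilon(u)+o_P(h^2)\right\}$$

$$\xrightarrow{\mathcal L}\ \mathcal N\Big(0,\frac{\kappa(1-\kappa)\vartheta_K}{f_U(u)}A_1^{-1}(u)B_1(u)A_1^{-1}(u)\Big).$$

*The term $o_P(h^2)$ can be omitted if $nh^5=O(1)$.*

**Remark 1.** Theorem 1 of ZZCX omits this term for all bandwidths in (C5)(i). In that generality the statement is false; a counterexample ends Section A.3. Zhou and Liang (2009, Theorem 4) retain the corresponding term.

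The second-stage estimator $\hat\gamma$ minimizes over $g$

$$\sum_{i=1}^n\rho\{Y_i-g^\top\hat S_i-\breve a(U_i)^\top N_i\}. \tag{2.3}$$

Define $\psi_j=\kappa-I\{\varepsilon_j\le0\}$, $\Lambda=E[f_0S^{\otimes2}]$ and

$$\phi(u)=E[f_0S(0^\top,N^\top)|U=u]A_1^{-1}(u),\qquad \tilde S=S-\phi(U)M,\qquad \lambda(v)=E[f_0\tilde S|V=v].$$

**Theorem 2.** *Assume (C1)–(C4), (C5)(ii), (C6) and (M)(ii). Then*

$$\sqrt n(\hat\gamma-\gamma)=\Lambda^{-1}\frac1{\sqrt n}\sum_{j=1}^n\{\tilde S_j\psi_j-\lambda(V_j)\beta^\top e_j\}+o_P(1). \tag{2.4}$$

*Hence $\sqrt n(\hat\gamma-\gamma)\xrightarrow{\mathcal L}\mathcal N(0,\Lambda^{-1}\Sigma\Lambda^{-1})$, where*

$$\Sigma=\kappa(1-\kappa)E[\tilde S^{\otimes2}]+\beta^\top\Sigma_e\beta\,E[\lambda(V)^{\otimes2}].$$

**Remark 2.** The covariance printed by ZZCX has $S+\phi(U)M$ in the first term and $E[f_0S|V]$ in the second. Our minus sign agrees with Theorem 2.2 of Kai, Li and Zou (2011). The second change arises because calibration noise also enters through $\breve a$.

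The two formulas give different values. Take all six variables $U,V,W,X,\varepsilon,e$ scalar and independent, with the last four standard normal. Let $U$ be uniform, and let $\xi=V$ be uniform with mean and variance one. Set $\kappa=1/2$ and $\beta=1$. Then $f_0=(2\pi)^{-1/2}$, $\Lambda=f_0\operatorname{diag}(2,1)$, and the first coordinate of $\phi(U)M$ is $2-V$. The limiting variance of $\sqrt n(\hat\beta-\beta)$ is $\pi/2+1$, while the printed formula gives $\pi/2+1/2$.

The third-stage estimator $\hat a(u)$ is obtained from (2.2) with $g$ fixed at a root-$n$ consistent estimator of $\gamma$. As in ZZCX, this can be $\hat\gamma$ computed with its own undersmoothing bandwidths. Let $A_2,B_2,\Psi$ be defined like $A_1,B_1,\Upsilon$, with $N$ in place of $M$.

**Theorem 3.** *Assume the conditions of Theorem 1, and let the inserted estimator be $\gamma+O_P(n^{-1/2})$. Then*

$$\sqrt{nh}\Big\{\hat a(u)-a(u)-\frac{h^2\mu_K}{2}a''(u)+\frac{h_o^2\mu_L}{2}A_2^{-1}(u)\Psi(u)+o_P(h^2)\Big\}$$

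$$\xrightarrow{\mathcal L}\ \mathcal N\Big(0,\frac{\kappa(1-\kappa)\vartheta_K}{f_U(u)}A_2^{-1}(u)B_2(u)A_2^{-1}(u)\Big).$$

*Again $o_P(h^2)$ can be omitted if $nh^5=O(1)$.*

## Appendix

### A.1 Conditions

**(C1)** The support of $V$ is a compact interval. On it, the density $f_V$ is continuous and positive, and $\xi$ is twice continuously differentiable.

**(C2)** The support of $U$ is a compact interval, on which $f_U$ is continuous and positive. The pair $(U,V)$ has a bounded density.

**(C3)** The function $a$ is twice continuously differentiable.

**(C4)** The kernels are symmetric densities with finite fourth moments. For $m=0,1,2$, the functions $t^mK(t)$ and $t^mL(t)$ are bounded and Hölder continuous on $\mathbb R$.

**(C5)** The ratios $h/h_o$ and $h_k/h_o$ have finite positive limits, and

- (i) $h_o\to0$ and $nh_o/\log n\to\infty$; or
- (ii) $nh_o^4\to0$ and $nh_o^2/\log^2n\to\infty$.

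**(C6)** The variable $f_0$ is bounded away from zero, $f(\cdot|O)$ is Lipschitz uniformly in $O$, and $A_1(u)$ is nonsingular for all $u$.

**(M)** The functions $A_1,B_1,\Upsilon$ are continuous, and

- (i) $\sup_uE[|M|^2I\{|M|>R\}|U=u]\to0$ as $R\to\infty$; or
- (ii) $\sup_uE[|M|^4|U=u]<\infty$.

In (C5) and (M), part (ii) implies part (i). Condition (C6) implies that the error densities are uniformly bounded and that $A_2$ and $\Lambda$ are nonsingular.

Conditions (C1)–(C6) follow from those of ZZCX when their bounded supports are read as intervals and their $h_k\asymp c_kh_o$ as asymptotic equivalence. For (C4), their bound $|K''|\le C$ and $K\ge0$ give $(K')^2\le2CK$. Thus $t^mK$ and its derivative are square integrable for $m\le2$, so $t^mK$ is bounded and $\frac12$-Hölder. The Epanechnikov kernel also satisfies (C4).

Condition (M) is not in their list, but their statements and kernel limits presuppose integrability and continuity of this kind. The uniform law that they invoke, their Lemma A.1, needs more than four conditional moments to cover (C5)(ii).

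### A.2 Preliminary lemmas

The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one. Write $\|G\|_n^2=n^{-1}\sum_j|G_j|^2$, $F_j=F(\cdot|O_j)$, $f_j=f(0|O_j)$ and

$$\nu_j=|\hat\xi_j-\xi_j|,\qquad \omega_j=\beta^\top(\hat\xi_j-\xi_j),\qquad \delta=h^2+(nh)^{-1/2}.$$

For a point $u$, put

$$t_j=\frac{U_j-u}{h},\qquad w_j=\frac{K(t_j)}{nh},\qquad Z_j=\binom{M_j}{t_jN_j},$$

$$r_j=N_j^\top\{a(U_j)-a(u)-a'(u)(U_j-u)\},\qquad b_j=\omega_j-r_j.$$

Note that $1\le|M_j|^2\le|Z_j|^2\le(1+t_j^2)|M_j|^2$. In the coordinates $x=(g-\gamma,\ a_0-a(u),\ h\{a_1-a'(u)\})$, criterion (2.2) is $nh$ times

$$Q(x)=\sum_jw_j\rho(\varepsilon_j-b_j-\hat Z_j^\top x). \tag{A.1}$$

Let $\mathcal O$ be the $\sigma$-field generated by all $O_j$, and $\mathcal D$ the one generated by all $(O_j,e_j)$. The quantities $w_j,b_j,\hat Z_j$ are $\mathcal D$-measurable. Given $\mathcal D$, the $\varepsilon_j$ are independent with distribution functions $F_j$. Define $D_j(s)$ by

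$$I\{\varepsilon_j\le s\}-\kappa=-\psi_j+\{F_j(s)-\kappa\}+D_j(s). \tag{A.2}$$

For fixed $s$ we have $E[D_j(s)|\mathcal D]=0$, and (C6) gives

$$E[D_j(s)^2|\mathcal D]\le C(1\wedge|s|),\qquad |F_j(s)-\kappa-f_js|\le C|s|(1\wedge|s|). \tag{A.3}$$

Apart from textbook results, we quote only the following.

**Convexity lemma** (Pollard, 1991; Hjort and Pollard, 1993, Lemma 1 and Basic Corollary). *Suppose that random convex functions on a Euclidean space satisfy $G_n(x)=\frac12x^\top Hx-x^\top\Delta_n+o_P(1)$ for each $x$, where $H$ is fixed and positive definite and $\Delta_n=O_P(1)$. Then the remainder is $o_P(1)$ uniformly on compact sets, and any minimizer is $H^{-1}\Delta_n+o_P(1)$.*

The next two lemmas concern kernel averages and linear smoothing only. Their assertions under (C5)(ii) are needed only for Theorem 2.

Let $T$ be $U$ or $V$, let $(T_j,G_j)$ be i.i.d., and let $k$ be an integrable function. Put $\bar G(t)=f_T(t)E[G|T=t]$, extended by zero outside the support, and

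$$\mathcal KG(t)=\frac1{nh}\sum_jk\Big(\frac{T_j-t}{h}\Big)G_j,\qquad\text{so that}\qquad E\mathcal KG(t)=\int k(s)\bar G(t+hs)\,ds.$$

**Lemma A.1.**

*(a) Assume (C5)(i). If $\bar G$ is continuous at an interior point $t$ and $\sup_{t'}E[|G|I\{|G|>R\}|T=t']\to0$ as $R\to\infty$, then $\mathcal KG(t)\to\bar G(t)\int k$ in mean.*

*(b) Let $k$ also be bounded and Hölder continuous. Suppose either that $G$ is bounded and (C5)(i) holds, or that $EG^2<\infty$ and (C5)(ii) holds. Then $\mathcal KG-E\mathcal KG=o_P(1)$ uniformly on the support of $T$.*

*(c) In the second case of (b), any random variables $\tilde G_j$ with $\|\tilde G-G\|_n=o_P(1)$ satisfy $\|\mathcal K\tilde G(T)-\bar G(T)\int k\|_n=o_P(1)$.*

**Proof.** (a) The mean converges by dominated convergence. Truncating $k$ and $G$ at a high level changes $\mathcal KG(t)$ little in $L^1$, uniformly in $n$. After truncation the variance is $O\{1/(nh)\}$.

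(b) This is the classical truncation argument; compare Mack and Silverman (1982). In the second case, replace $G_j$ by $G_jI\{|G_j|\le\sqrt n\}$. With high probability the sum is unchanged, and its mean changes by at most $C/(\sqrt nh)$. By Bernstein's inequality, a deviation of fixed size at one $t$ has probability at most $2\exp(-cnh)$ in the first case and $2\exp(-c\sqrt nh)$ in the second. Both bounds decay faster than any power of $n$. By Hölder continuity it suffices to check polynomially many $t$.

(c) By (b), the matrix with entries $k\{(T_j-T_l)/h\}/(nh)$ has maximal absolute row and column sums $O_P(1)$, hence operator norm $O_P(1)$. So we may replace $\tilde G$ by $G$ and then, by (b), $\mathcal KG$ by its mean. The mean tends to $\bar G\int k$ in $L^2(dt)$ by continuity of translations. Since $f_T$ is bounded, Markov's inequality finishes the proof. ∎

**Lemma A.2.** *Assume (C1), (C2) and (C4).*

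*(a) Under (C5)(i), (C6) and (M)(i), for interior $u$,*

$$\sum_jw_j\nu_j^2=O_P(\delta^2),\qquad \sum_jw_jf_jM_j\omega_j=\tfrac12h_o^2\mu_Lf_U(u)\Upsilon(u)+o_P(\delta).$$

*(b) Under (C5)(ii), $\max_j\nu_j=o_P(1)$, and $\max_jE[\nu_j^2|\mathcal O]\le C\{h^2+(nh)^{-1}\}$ with high probability. Moreover, let $g_j=g(O_j)$ be square integrable, and let $\tilde g_j$ be $\mathcal O$-measurable with $\|\tilde g-g\|_n=o_P(1)$. Then*

$$\sum_j\tilde g_j\omega_j=\sum_jE[g_j|V_j]\,\beta^\top e_j+o_P(\sqrt n).$$

**Proof.** The coordinates of $\xi$ can be handled separately, so we write the proof for $d=1$. Let $\Gamma(v)$ be the kernel average with $T=V$, $G=1$, bandwidth $h_1$ and $k(s)=L(s)(1,s)^\top(1,s)$. Its mean tends to $f_V(v)\operatorname{diag}(1,\mu_L)$ at interior points. For fixed $R$, large $n$ and every $v$ in the support, $f_V(v+h_1s)\ge c$ on $[0,R]$ or on $[-R,0]$. So by Lemma A.1(b), with high probability all $\Gamma(v)$ have eigenvalues in $[c,C]$. This event depends only on the $V_j$. We work on it and include its indicator in the expectations below.

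With $s_{jl}=(V_l-V_j)/h_1$, we have $\hat\xi_j=\sum_l\pi_{jl}\eta_l$, where

$$\pi_{jl}=\frac{L(s_{jl})}{nh_1}(1,0)\Gamma(V_j)^{-1}\binom1{s_{jl}},\qquad |\pi_{jl}|\le\bar\pi_{jl}:=\frac{C(1+|s_{jl}|)L(s_{jl})}{nh}. \tag{A.4}$$

Here $\bar\pi_{jl}\le C/(nh)$ and $\sum_l\bar\pi_{jl}(1+|s_{jl}|)\le C\operatorname{tr}\Gamma(V_j)\le C$. The weights reproduce linear functions, so

$$\hat\xi_j-\xi_j=m_j+\sum_l\pi_{jl}e_l,\qquad m_j=\sum_l\pi_{jl}\{\xi_l-\xi_j-\xi'(V_j)(V_l-V_j)\}.$$

The expression in braces is at most $C\min(h|s_{jl}|,h^2s_{jl}^2)$ in absolute value. Cauchy–Schwarz then gives $m_j^2\le Ch^4(nh)^{-1}\sum_ls_{jl}^4L(s_{jl})$. Therefore

$$|m_j|\le Ch,\qquad E[m_j^2|O_j]\le Ch^4,\qquad E\Big[\Big(\sum_l\pi_{jl}e_l\Big)^2\Big|\mathcal O\Big]\le\frac C{nh}. \tag{A.5}$$

These imply both mean square assertions of the lemma.

(a) Put $\tilde\nu_j=\hat\xi_j-\xi_j-\frac12h_1^2\mu_L\xi''(V_j)$. By Lemma A.1(a), it suffices to show that $\sum_jw_jg_j\tilde\nu_j=o_P(\delta)$ for each coordinate $g_j$ of $f_jM_j$. Since $\sum_jw_j\tilde\nu_j^2=O_P(\delta^2)$, Cauchy–Schwarz and (M)(i) allow us to truncate $g_j$. So assume it is bounded.

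For the bias, condition on an interior value $V_j=v$. Taylor's formula and Lemma A.1(a) give $m_j/h_1^2\to\frac12\mu_L\xi''(v)$ in probability. By (A.5), the conditional mean absolute error $\chi_n(v)$ of this approximation is bounded and tends to zero. As $(U,V)$ has a bounded density, the bias contributes at most $Ch^2\int\chi_n(v)\,dv=o(h^2)$ in $L^1$.

The noise contributes a variable with second moment at most $C\sum_lE(\sum_jw_j\bar\pi_{jl})^2$. Given $O_l$, the terms with $j\ne l$ are independent and lie in $[0,C(nh)^{-2}]$. Their means are at most $Cn^{-2}$, again by the bounded joint density. The term $j=l$ has second moment at most $Cn^{-1}(nh)^{-3}$. The total is $O\{n^{-1}+(nh)^{-2}\}=o(\delta^2)$.

(b) The bound $|m_j|\le Ch$, formula (A.4) and Lemma A.1(b) with $G=e$ give $\max_j\nu_j=o_P(1)$. In $\sum_j\tilde g_j(\hat\xi_j-\xi_j)$, the bias contributes at most $n\|\tilde g\|_n\|m\|_n=O_P(nh^2)=o_P(\sqrt n)$. The coefficient of $e_l$ is $\sum_j\tilde g_j\pi_{jl}$.

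By Lemma A.1(b) and dominated convergence, $\tilde g_j(1,0)\Gamma(V_j)^{-1}$ differs from $(g_j/f_V(V_j),0)$ by $o_P(1)$ in $\|\cdot\|_n$. By (A.4) and Lemma A.1(c), the coefficients therefore differ from $E[g_l|V_l]$ by $o_P(1)$ in $\|\cdot\|_n$. Chebyshev's inequality given $\mathcal O$ completes the proof. ∎

### A.3 Proof of Theorem 1

*Step 1: the quadratic approximation.* Lemma A.2(a) and $|r_j|\le Ch^2t_j^2|M_j|$ give

$$\delta\to0,\qquad nh\delta^2\ge1,\qquad \sum_jw_j(\nu_j^2+b_j^2)=O_P(\delta^2). \tag{A.6}$$

This step uses no other property of $\delta$. Fix $x$, and put $y_j=\delta\hat Z_j^\top x$ and $q_j=|b_j|+|y_j|$. Then $\sum_jw_jq_j^2=O_P(\delta^2)$. For every $R$,

$$\chi:=\sum_jw_j|\hat Z_j|^2(1\wedge q_j)\le2\sum_jw_j\nu_j^2+2R^2\sum_jw_jq_j+2\sum_jw_j|Z_j|^2I\{|Z_j|>R\}.$$

By (M)(i), the mean of the last sum tends to zero as $R\to\infty$, uniformly in $n$. Hence $\chi=o_P(1)$.

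Integrating (A.2), as in the identity of Knight (1998), gives

$$\begin{aligned}Q(\delta x)-Q(0)&=\sum_jw_j\int_{b_j}^{b_j+y_j}(I\{\varepsilon_j\le s\}-\kappa)\,ds\\&=\sum_jw_j\{\tfrac12f_jy_j^2-(\psi_j-f_jb_j)y_j\}+\mathcal R_1+\mathcal R_2.\end{aligned}$$

Here $\mathcal R_1$ collects the integrals of $F_j(s)-\kappa-f_js$, and $\mathcal R_2$ those of $D_j(s)$. By (A.3), Cauchy–Schwarz and conditional independence,

$$|\mathcal R_1|\le C\delta\Big(\chi\sum_jw_jq_j^2\Big)^{1/2},\qquad E[\mathcal R_2^2|\mathcal D]\le\frac{C\delta^2\chi}{nh}\le C\delta^4\chi.$$

So both remainders are $o_P(\delta^2)$.

We may replace $\hat Z_j$ by $Z_j$ in the main term. Indeed, $\sum_jw_j(\hat Z_j-Z_j)\psi_j$ has conditional second moment $O_P(\delta^4)$, and Cauchy–Schwarz with (A.6) handles the other terms. By Lemma A.1(a), $\sum_jw_jf_jZ_j^{\otimes2}$ tends in probability to

$$H(u)=f_U(u)\operatorname{diag}\{A_1(u),\mu_KA_2(u)\}.$$

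Consequently

$$\frac{Q(\delta x)-Q(0)}{\delta^2}=\tfrac12x^\top H(u)x-x^\top\Delta_n+o_P(1),\qquad \Delta_n=\frac1\delta\sum_jw_jZ_j(\psi_j-f_jb_j). \tag{A.7}$$

We have $\Delta_n=O_P(1)$, by (A.6) and $E|\sum_jw_jZ_j\psi_j|^2\le C/(nh)$. By the convexity lemma, the minimizer of $Q$ is $\delta H(u)^{-1}\Delta_n+o_P(\delta)$.

*Step 2: the linear term.* Since $H(u)$ is block diagonal, only the $M$-block of $\delta\Delta_n$ matters. We have $r_j=\frac12h^2t_j^2N_j^\top\{a''(u)+o(1)\}$, where the $o(1)$ is bounded and vanishes as $ht_j\to0$. Dominated convergence and Lemmas A.1(a) and A.2(a) show that this block equals

$$\sum_jw_jM_j\psi_j+\frac{f_U(u)}2\Big\{h^2\mu_KA_1(u)\binom0{a''(u)}-h_o^2\mu_L\Upsilon(u)\Big\}+o_P(\delta). \tag{A.8}$$

The sum $\sqrt{nh}\sum_jw_jM_j\psi_j$ has independent centered terms, and its covariance tends to $\kappa(1-\kappa)\vartheta_Kf_U(u)B_1(u)$. Lindeberg's condition follows from (M)(i). Since $o_P(\delta)=o_P(h^2)+o_P\{(nh)^{-1/2}\}$, the theorem follows. ∎

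*The example for Remark 1.* Take $\xi(v)=v$, $e=0$, $\alpha=0$, $\alpha_0(t)=(t-u)^4$, a compactly supported $K$, and $h=n^{-1/10}$. Both displayed bias terms in Theorem 1 vanish. Here $\nu_j=0$ and $r_j=h^4t_j^4$, so (A.6) holds with $\delta=h^4$. Step 1 gives $\breve\alpha_0(u)-\alpha_0(u)=h^4\{\int t^4K+o_P(1)\}$. This diverges after multiplication by $\sqrt{nh}$.

### A.4 Proof of Theorem 2

We must now evaluate $D_j$ at thresholds that depend on all the errors. In the next lemma $\mathcal D$ is held fixed, and $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

**Lemma A.3.** *Let $p_{ij}\in\mathbb R$, $s_{ij}\ge1$ and $\sigma,\ell_1,\dots,\ell_n\ge0$ be constants. Let $y_{ij}$ be Borel functions on a Borel set $\mathcal G\subset\mathbb R^n$ such that, on $\mathcal G$,*

$$|y_{ij}|\le s_{ij}\sigma,\qquad |y_{ij}(\boldsymbol\varepsilon)-y_{ij}(\boldsymbol\varepsilon')|\le s_{ij}\sum_{k:\,\varepsilon_k\ne\varepsilon_k'}\ell_k.$$

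*Put $\bar p_j=\sum_i|p_{ij}|s_{ij}$. Then*

$$E\Big[I_{\mathcal G}\Big(\Big|\sum_{i,j}p_{ij}D_j(y_{ij})\Big|+\sum_{i,j}|p_{ij}|I\{\varepsilon_j=y_{ij}\}\Big)\Big]\le C\Big(\sigma+\sum_j\ell_j^2\Big)^{1/2}\Big(\sum_j\bar p_j^2\Big)^{1/2}.$$

**Proof.** Extend $y_{ij}$ to $\mathbb R^n$ by the formula

$$\inf_{\boldsymbol\varepsilon'\in\mathcal G}\Big\{y_{ij}(\boldsymbol\varepsilon')+s_{ij}\sum_{k:\,\varepsilon_k\ne\varepsilon_k'}\ell_k\Big\},$$

clipped to $[-s_{ij}\sigma,s_{ij}\sigma]$. This preserves both hypotheses. The extension is universally measurable, since the strict sublevel sets of the infimum are projections of Borel sets. So we may take $\mathcal G=\mathbb R^n$.

If $|y-y^*|\le t$, then

$$|D_j(y)-D_j(y^*)|+I\{\varepsilon_j=y\}\le2I\{|\varepsilon_j-y^*|\le t\}+Ct. \tag{A.9}$$

When $y^*$ does not depend on $\varepsilon_j$, the right side integrates over $\varepsilon_j$ to at most $Ct$.

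Write $y^{(k)}$ for $y$ with $\varepsilon_k$ set to zero. By (A.9), dropping the ties and replacing each $y_{ij}$ by $y_{ij}^{(j)}$ costs at most $C\sum_j\bar p_j\ell_j$ in mean. It remains to bound the second moment of $\sum_{i,j}p_{ij}D_j(y_{ij}^{(j)})$.

Let $y=y_{ij}^{(j)}$ and $z=y_{i'k}^{(k)}$. If $j=k$, then (A.3) gives $|E[D_j(y)D_j(z)]|\le Cs_{ij}s_{i'j}\sigma$. If $j\ne k$, then

$$E[D_j(y)D_k(z)]=E\big[\{D_j(y)-D_j(y^{(k)})\}\{D_k(z)-D_k(z^{(j)})\}\big],$$

because each of the three added products integrates to zero over $\varepsilon_j$ or over $\varepsilon_k$. Bound the two factors by (A.9). Neither $y^{(k)}$ nor $z^{(j)}$ depends on $(\varepsilon_j,\varepsilon_k)$, so the two bounds are independent given the other errors. Hence $|E[D_j(y)D_k(z)]|\le Cs_{ij}s_{i'k}\ell_j\ell_k$.

The second moment is thus at most $C\sigma\sum_j\bar p_j^2+C(\sum_j\bar p_j\ell_j)^2$. Cauchy–Schwarz gives the result. ∎

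From now on, an extra first subscript $i$ means that $u=U_i$. Let $\hat x_i$ be the selected minimizer of $Q_i$, and put $\ell=\log n/(nh)$. Condition (C5)(ii) says that

$$h^2+\ell=o(n^{-1/2}).$$

*Step 1: the design.* Let $J_i=\{j:|t_{ij}|\le R,\ |M_j|\le R\}$ for a large constant $R$. With high probability, for all $i$,

$$\sum_jw_{ij}(1+t_{ij}^2)|M_j|^2\le C,\qquad \sum_{j\in J_i}w_{ij}Z_{ij}^{\otimes2}\succeq cI,\qquad \sum_j|M_j|^4\le Cn. \tag{A.10}$$

The first bound follows from Lemma A.1(b), and the third from the law of large numbers.

For the second, (C6) and (M) give $E[M^{\otimes2}I\{|M|\le R\}|U]\succeq cI$. Decrease $K$ to $K_0(t)=K(t)(1-|t|/R)_+$. At every $u$, the mean of the resulting quadratic form in $x=(x_1,x_2)$ is at least

$$c\int K_0(t)\Big|x_1+t\binom0{x_2}\Big|^2dt,$$

with the integral over $[0,R]$ or $[-R,0]$. This form is positive definite, and Lemma A.1(b) applies.

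By Lemma A.2(b), we may also assume that $\max_j\nu_j$ is below a deterministic null sequence. Then $|\hat Z_{ij}|\le2|Z_{ij}|$, and the second bound in (A.10) holds for $\hat Z_{ij}$ too. We shall also use $|r_{ij}|\le C\min(h|Z_{ij}|,h^2|Z_{ij}|^2)$.

*Step 2: the local fits are small and stable.* Condition on such a design, and put $\sigma_i^2=h^2+\ell+\sum_jw_{ij}\nu_j^2$. We claim that on a set $\mathcal G$ of conditional probability at least $1-C/n$, for all $i$,

$$|\hat x_i|\le C\sigma_i,\qquad |\hat x_i(\boldsymbol\varepsilon)-\hat x_i(\boldsymbol\varepsilon')|\le C\ell\sum_{k:\,\varepsilon_k\ne\varepsilon_k'}|M_k|. \tag{A.11}$$

The identity $\rho(s+y)+\rho(s-y)-2\rho(s)=(|y|-|s|)_+$ gives

$$Q_i(x+v)+Q_i(x-v)-2Q_i(x)\ge\sum_{j\in J_i}w_{ij}\big(|\hat Z_{ij}^\top v|-|\varepsilon_j-b_{ij}-\hat Z_{ij}^\top x|\big)_+.$$

Let $|x|,|v|\le r_0$, a small constant. As a function of $\varepsilon_j$, each tent has area $(\hat Z_{ij}^\top v)^2$ and is supported where the error density exceeds $c$. So the sum has mean at least $c|v|^2$. Its terms are independent and lie in $[0,C|v|/(nh)]$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-cnh|v|)$.

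For $|v|\ge C_1\ell$ this probability is at most $n^{-cC_1}$. Choose $C_1$ large, and take a union bound over $i$ and an $n^{-3}$-net of these pairs $(x,v)$. The $Q_i$ are $C$-Lipschitz and $\ell^2\ge n^{-2}$. Hence, with probability at least $1-1/n$, all these second differences are at least $c|v|^2$. Bounding $Q_i$ at a midpoint by its supporting plane at $x$, we obtain

$$Q_i(x')-Q_i(x)-g^\top(x'-x)\ge c|x'-x|^2 \tag{A.12}$$

whenever $|x|,|x'|\le r_0$, $|x'-x|\ge2C_1\ell$ and $g\in\partial Q_i(x)$.

One subgradient at zero is $g_i=\sum_jw_{ij}\hat Z_{ij}(I\{\varepsilon_j\le b_{ij}\}-\kappa)$. Its mean has norm at most $C\sum_jw_{ij}|Z_{ij}||b_{ij}|\le C\sigma_i$. Also $\sum_jw_{ij}^2|\hat Z_{ij}|^2\le C/(nh)$. By Hoeffding's inequality, $|g_i|\le C\sigma_i$ for all $i$ with probability at least $1-1/n$. Let $\mathcal G$ be the intersection of the two events. On $\mathcal G$, (A.12) shows that $Q_i>Q_i(0)$ on a sphere of radius $C\sigma_i=o(1)$. Convexity gives the first part of (A.11).

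For the second part, take distinct $\boldsymbol\varepsilon,\boldsymbol\varepsilon'\in\mathcal G$, with criteria $Q_i,Q_i'$ and minimizers $x,x'$. Either $|x'-x|<2C_1\ell$, or (A.12) with $g=0$ gives

$$c|x'-x|^2\le(Q_i-Q_i')(x')-(Q_i-Q_i')(x)\le|x'-x|\sum_{k:\,\varepsilon_k\ne\varepsilon_k'}w_{ik}|\hat Z_{ik}|.$$

Since $w_{ik}|\hat Z_{ik}|\le C|M_k|/(nh)$ and $|M_k|\ge1$, the claim follows.

*Step 3: linearizing both stages.* Let $\bar N_i=(0^\top,N_i^\top,0^\top)^\top$, so that $\bar N_i^\top\hat x_i=N_i^\top\{\breve a(U_i)-a(U_i)\}$. Define the $\mathcal O$-measurable quantities

$$H_i=\sum_jw_{ij}f_jZ_{ij}^{\otimes2},\qquad P_i=f_iS_i\bar N_i^\top H_i^{-1},\qquad \Phi_j=\sum_iw_{ij}P_iZ_{ij},$$

with $P_i=0$ if $H_i$ is singular. By (A.10) and $w_{ij}=w_{ji}$,

$$|P_i|\le C|M_i|^2,\qquad \sum_iw_{ij}(1+t_{ij}^2)|P_i|\le C. \tag{A.13}$$

Put $y_{ij}=b_{ij}+\hat Z_{ij}^\top\hat x_i$ and $\sigma_{ij}=\sigma_i+\nu_j$. On $\mathcal G$ we have $|y_{ij}|\le C|Z_{ij}|\sigma_{ij}$, so (A.2) and (A.3) give

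$$\begin{aligned}\hat Z_{ij}(I\{\varepsilon_j\le y_{ij}\}-\kappa)={}&-Z_{ij}(\psi_j-f_j\omega_j)+f_jZ_{ij}^{\otimes2}\hat x_i\\&+\hat Z_{ij}D_j(y_{ij})-(\hat Z_{ij}-Z_{ij})\psi_j+O(|Z_{ij}|^3\sigma_{ij}^2).\end{aligned} \tag{A.14}$$

Multiply by $w_{ij}P_i$ and sum over $i$ and $j$. Because $0\in\partial Q_i(\hat x_i)$, the left side sums to zero once the indicators at ties $\varepsilon_j=y_{ij}$ are given suitable values in $[0,1]$. The ties and the three terms on the second line contribute $o_P(\sqrt n)$:

1. For the ties and the $D_j$ term, apply Lemma A.3 to the coordinates $p_{ij}$ of $w_{ij}P_i\hat Z_{ij}$. By (A.11) we can take $s_{ij}=C|Z_{ij}|$, $\sigma=\max_{i,j}\sigma_{ij}=o(1)$ and $\ell_k=\ell|M_k|$. By (A.13), $\bar p_j\le C|M_j|^2$. The resulting bound is $C(\sigma+n\ell^2)^{1/2}\sqrt n=o(\sqrt n)$.

2. The next term is centered given $\mathcal D$, with conditional second moment at most $C\sum_j\nu_j^2=o(n)$.

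3. For the last term, Lemma A.2(b) gives $E[\sigma_{ij}^2|\mathcal O]\le C(h^2+\ell)=o(n^{-1/2})$. Also $\sum_{i,j}w_{ij}|M_i|^2|Z_{ij}|^3=O_P(n)$. Indeed, the off-diagonal part has mean $O(n)$ by (M)(ii). The diagonal part is at most $\sum_i|M_i|^4$, since $w_{ii}|M_i|\le Cn^{1/4}/(nh)\le1$.

As $P_iH_i=f_iS_i\bar N_i^\top$, we conclude that

$$\sum_if_iS_i\bar N_i^\top\hat x_i=\sum_j\Phi_j(\psi_j-f_j\omega_j)+o_P(\sqrt n). \tag{A.15}$$

At $g=\gamma+\zeta/\sqrt n$, criterion (2.3) equals $G_n(\zeta)=\sum_j\rho(\varepsilon_j-y_j)$, where $y_j=\omega_j+\bar N_j^\top\hat x_j+\hat S_j^\top\zeta/\sqrt n$. It has the subgradient

$$\dot G_n(\zeta)=n^{-1/2}\sum_j\hat S_j(I\{\varepsilon_j\le y_j\}-\kappa).$$

For fixed $\zeta$ we have $|y_j|\le C|M_j|\sigma_{jj}$. As in (A.14), the $j$th summand is

$$-S_j(\psi_j-f_j\omega_j)+f_jS_j\Big(\bar N_j^\top\hat x_j+\frac{S_j^\top\zeta}{\sqrt n}\Big)+\hat S_jD_j(y_j)-(\hat S_j-S_j)\psi_j+O(|M_j|^3\sigma_{jj}^2).$$

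The same three bounds apply, now with one threshold for each $j$, $s_{jj}=C|M_j|$ and $\bar p_j\le C|M_j|^2$. Substituting (A.15) yields

$$\dot G_n(\zeta)=\Lambda\zeta-\Delta_n^*+o_P(1),\qquad \Delta_n^*=n^{-1/2}\sum_j(S_j-\Phi_j)(\psi_j-f_j\omega_j). \tag{A.16}$$

*Step 4: the limit.* Put $P_i^0=f_iS_i\bar N_i^\top H(U_i)^{-1}$. Then $|P_i-P_i^0|\le C|M_i|^2|H_i-H(U_i)|$. Lemma A.1(b) and dominated convergence give $\|P-P^0\|_n=o_P(1)$. Moreover, $f_U(u)E[P^0|U=u]=(\phi(u),0)$. By Lemma A.1(c), the two arrays

$$\sum_iw_{ij}P_i-(\phi(U_j),0)\qquad\text{and}\qquad\sum_iw_{ij}t_{ij}P_i$$

are $o_P(1)$ in $\|\cdot\|_n$. They are uniformly bounded by (A.13), and $\sum_j|M_j|^4\le Cn$. Cauchy–Schwarz therefore gives $\|\Phi-\phi(U)M\|_n=o_P(1)$.

Apply Chebyshev's inequality given $\mathcal O$ to the $\psi_j$ terms of $\Delta_n^*$, and Lemma A.2(b) to the $\omega_j$ terms. This gives

$$\Delta_n^*=n^{-1/2}\sum_j\{\tilde S_j\psi_j-\lambda(V_j)\beta^\top e_j\}+o_P(1).$$

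The summands are i.i.d. and centered, and their two parts are uncorrelated. Thus $\Delta_n^*\xrightarrow{\mathcal L}\mathcal N(0,\Sigma)$.

Finally, we pass from subgradients to the criterion by a Riemann sum, as do Chiang et al. (2026). For every positive integer $m$, convexity gives

$$\frac1m\sum_{k=0}^{m-1}\zeta^\top\dot G_n(k\zeta/m)\le G_n(\zeta)-G_n(0)\le\frac1m\sum_{k=1}^m\zeta^\top\dot G_n(k\zeta/m).$$

Insert (A.16), and let first $n$ and then $m$ tend to infinity. We obtain $G_n(\zeta)-G_n(0)=\frac12\zeta^\top\Lambda\zeta-\zeta^\top\Delta_n^*+o_P(1)$. The convexity lemma gives (2.4). ∎

### A.5 Proof of Theorem 3

Write the inserted estimator as $\gamma+\delta z_n$. Then $z_n=o_P(1)$, since $n^{-1/2}=o(\delta)$. The third stage minimizes $z\mapsto Q(\delta z_n,\delta z)$.

By the convexity lemma, (A.7) holds uniformly on compact sets, so it may be evaluated at $x=(z_n,z)$. The result is a quadratic approximation in $z$ with matrix $f_U(u)\operatorname{diag}\{A_2(u),\mu_KA_2(u)\}$ and linear term given by the corresponding rows of $\Delta_n$. The convexity lemma and the $N$-rows of (A.8) yield

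$$\hat a(u)-a(u)=\frac{A_2^{-1}(u)}{f_U(u)}\sum_jw_jN_j\psi_j+\frac{h^2\mu_K}2a''(u)-\frac{h_o^2\mu_L}2A_2^{-1}(u)\Psi(u)+o_P(\delta).$$

The sum is a subvector of the one in (A.8), whose normal limit was found in Section A.3. ∎

## References

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* **2**, 499–526.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Chiang, H. D., Galvao, A. F., Wei, C.-M. and Wu, W. B. (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Kai, B., Li, R. and Zou, H. (2011). New efficient estimation and variable selection methods for semiparametric varying-coefficient partially linear models. *The Annals of Statistics* **39**, 305–332.

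Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics* **26**, 755–770.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529–1564.

Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **61**, 405–415.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* **40**, 837–842.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Zhang, J., Zhou, Y., Cui, X. and Xu, W. (2018). Semiparametric quantile estimation for varying coefficient partially linear measurement errors models. *Brazilian Journal of Probability and Statistics* **32**, 616–656.

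Zhou, Y. and Liang, H. (2009). Statistical inference for semiparametric varying-coefficient partially linear models with error-prone linear covariates. *The Annals of Statistics* **37**, 427–458.
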